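\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,indentfirst}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\partitle}[1]{\bigbreak\noindent{\bf #1.}\ \ \nopagebreak}
\newcommand{\proof}{\partitle{Proof}}
\newcommand{\remark}{\partitle{Remark}}
\newcommand{\qed}{\hfill$\blacksquare$\medskip}
\newcommand{\un}{\underline}
\newcommand{\inn}[2]{\langle #1,\,#2\rangle}
\newcommand{\cE}{{\cal E}}
\newcommand{\cA}{{\cal A}}
\newcommand{\IZ}{{\bf Z}}
\newcommand{\Var}{{\rm Var}}
\newcommand{\dist}{{\rm dist}}

\begin{document}

\begin{center}\Large\bf
Efficiency of Composite MCMC Methods:\\[4pt]
Local Tests for Dominance and Their Limits
\end{center}
\centerline{(Claude. Autonomous unpublished manuscript)}
\bigskip

\begin{quotation}\noindent
\textbf{Abstract.}\ \ We study how one can tell whether a reversible
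random-scan sampler $P$, built from local updates, has asymptotic
variance no larger than that of another such sampler $Q$ for every
function of state. This holds exactly when the largest ratio, $\rho$, of
their Dirichlet forms is at most one. Suppose that the variables take
finitely many values and lie on a lattice, that the target has bounded
finite-range pair interactions and is weakly dependent (as is the
ferromagnetic Ising model at any temperature above the critical one), and
that the updates of $P$ are at least a fixed fraction as efficient as
Gibbs updates. We show that $\rho$ is then attained to within $O(1/R)$ by
functions of a cube of side $R$, whatever the number of variables. It
follows that dominance with a fixed margin can always be proved by checking
eigenvalues of blocks of bounded size, and that $\rho$ can be found to any
fixed accuracy in linear time. We then show where such tests must stop,
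even for a uniform target, single-bit updates, and $Q$ the Gibbs sampler.
On the square lattice, detecting a failure of dominance of
inverse-polynomial size is QMA-complete. On graphs of bounded degree,
detecting a failure of constant size is NP-hard. And whether a
translation-invariant rule dominates Gibbs sampling on square lattices of
every size is undecidable.
\end{quotation}

\section{Introduction}

Let $X_1,X_2,\ldots$ be an irreducible Markov chain on a finite set $S$,
with transition matrix $P$ and stationary distribution $\pi$. The accuracy
with which a long run estimates the mean of a function $f$ is described by
the asymptotic variance,
$$
v(f,P)\ :=\ \lim_{N\to\infty}\frac1N\,\Var\Big[\sum_{t=1}^N f(X_t)\Big].
$$
One says that $P$ \un{efficiency-dominates} $Q$ if $v(f,P)\le v(f,Q)$ for
all $f$. For reversible chains, Peskun's condition, that
$P(x,y)\ge Q(x,y)$ whenever $x\ne y$, is sufficient for
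this~\cite{peskun,tierney}. The exact condition is that $Q-P$ have no
negative eigenvalue. This is shown by Mira and Geyer~\cite{mirageyer}, and
by elementary means by Neal and Rosenthal~\cite[Theorem~9]{NR}; see
\cite{salmon} for general state spaces.

In applications, however, the state consists of $n$ variables, and $Q-P$
has exponentially many rows. What is given is a list of updates, each
involving a few variables, one of which is chosen at random in each
iteration. Peskun's condition can be read off from this list. So can the
weaker condition of Neal and Rosenthal~\cite[Theorem~12]{NR}, that for each
pair of corresponding updates, every diagonal block of the difference has
non-negative eigenvalues. The latter underlies the improved Gibbs samplers
of~\cite{neal}. But neither condition is necessary, since a loss in one
update can be made good by gains in others. We therefore ask how much of
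efficiency dominance can be detected by local tests, and how hard it is to
detect the rest.

In Section~\ref{sec-local}, we prove an approximate converse to the block
condition. It applies to samplers on a lattice, when the target is weakly
dependent and the updates of $P$ are comparable to Gibbs updates (these
terms are defined in Section~\ref{sec-prelim}). If $P$ dominates $Q$ with
margin $\varepsilon$, then $Q-P$ is a sum of block-diagonal matrices with
non-negative eigenvalues, each acting on a cube of side $O(1/\varepsilon)$.
If dominance fails by $\varepsilon$, then it fails for a function of such a
cube. Neither size depends on $n$.

The next two sections show that the margin and the lattice are both needed.
They concern the simplest possible case: does a given single-bit sampler for
the \un{uniform} distribution dominate the Gibbs sampler? In
Section~\ref{sec-hard}, we show that at margins of order $1/{\rm poly}(n)$
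on the square lattice, this is exactly as hard as finding the ground state
energy of a quantum spin system, and that on general bounded-degree graphs
it is NP-hard at a constant margin. In Section~\ref{sec-undec}, we show that
with no margin, the question for a translation-invariant rule is
undecidable. The proof of the main lemma for Section~\ref{sec-local} is left
to Section~\ref{sec-lemma}.

The standard way to compare chains that Peskun's condition does not order is
by paths~\cite{DSC}, which gives upper bounds on the comparison constant.
Our first result determines that constant to any accuracy. Its closest
relative is the approximation of ground state energies by cutting a planar
graph into pieces~\cite{BBT}. That method makes an error proportional to
$n$, which is of no use here, since the function on which $P$ does worst may
depend on a single variable. To cut a dependent target while making only a
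relative error, we adapt the quasi-adiabatic continuation of Hastings and
Wen~\cite{HW}, with relative bounds in the manner of~\cite{BHM}. On the
negative side, estimating mixing times is known to be hard~\cite{BBM}, but
all the chains in our hardness results mix rapidly. Jordan, Gosset and
Love~\cite{JGL} showed that finding the smallest eigenvalue of a local
symmetric stochastic matrix is QMA-complete. Our problem differs in that
zero is always an eigenvalue of $Q-P$, and its eigenvector is known. We must
also work with updates that change only one bit.

\section{Background Preliminaries}
\label{sec-prelim}

We use the inner product $\inn{f}{g}=\sum_x\pi(x)f(x)g(x)$. For self-adjoint
matrices, $M\ge M'$ means that $M-M'$ has no negative eigenvalue. The
\un{Dirichlet form} of a reversible $P$ is
$$
\cE_P(g)\ :=\ \inn{g}{(I-P)g}\ =\ \frac12\sum_{x,y}\pi(x)P(x,y)\,(g(y)-g(x))^2 .
$$
For irreducible $P$ and $Q$, both reversible with respect to $\pi$, let
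$$
\rho\ =\ \rho(P,Q)\ :=\ \max_{g\ \rm non\mbox{-}constant}\ \cE_Q(g)\,/\,\cE_P(g).
$$
The following standard fact (cf.~\cite{CPS}) shows that $\rho$ measures the
worst case for $P$ relative to $Q$. In particular, $P$ efficiency-dominates
$Q$ if and only if $\rho\le1$, that is, if and only if $Q-P\ge0$.

\begin{proposition}\label{ratioprop}
Every $f$ satisfies
$v(f,P)+\Var_\pi(f)\le\rho\,[\,v(f,Q)+\Var_\pi(f)\,]$.
Conversely, if $g$ is non-constant and $f=(I-Q)g$, then
$$
\frac{v(f,P)+\Var_\pi(f)}{v(f,Q)+\Var_\pi(f)}\ \ge\ \frac{\cE_Q(g)}{\cE_P(g)}.
$$
\end{proposition}

\proof
Take $f$ to have mean zero. By \cite[Proposition~4]{NR} and the
Cauchy--Schwarz inequality,
$$
v(f,P)+\Var_\pi(f)\ =\ 2\inn{f}{(I-P)^{-1}f}\ =\ 2\max_g\ \inn{f}{g}^2/\cE_P(g).
$$
This gives the first statement. If $f=(I-Q)g$, this quantity is at least
$2\cE_Q(g)^2/\cE_P(g)$, and the same quantity for $Q$ equals $2\cE_Q(g)$.
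\qed

Now let $V$ be a set of $n$ sites in $\IZ^d$, let $\cA$ be a finite set, and
let $S=\cA^V$. Distances are in the maximum norm, and $V(k,u)$ is the set of
sites within distance $u$ of $k$. We fix an integer range $r\ge1$ and a
bound $b\ge1$, and consider targets
$$
\pi(x)\ \propto\ \exp\Big(\sum_k\phi_k(x_k)\ +\sum_{\{j,k\}:\ 0<|j-k|\le r}\psi_{jk}(x_j,x_k)\Big),
$$
with all $|\phi_k|$ and $|\psi_{jk}|$ at most $b$. Until the end of
Section~\ref{sec-local}, and in Section~\ref{sec-lemma}, $C$ and $c$ denote
positive constants that depend only on $d$, $r$, $b$ and $|\cA|$. The value
of $C$ may change from line to line.

A \un{local sampler} is a chain $P=n^{-1}\sum_kP_k$ in which each $P_k$ is
reversible with respect to $\pi$, changes only the values in $V(k,r)$, and
does so with probabilities that depend only on those values. Let $G_k$ be
the Gibbs update of site $k$. We call $P$ \un{non-degenerate} if
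$I-G_k\le b\,(I-P_k)$ for every $k$. For suitable $r$ and $b$, this covers
Gibbs and block Gibbs samplers, single-site Metropolis samplers with uniform
proposals, and any local modification of a Gibbs sampler that improves each
update in the sense of \cite[Theorem~12]{NR}.

For example, let $\pi$ be uniform on two bits, and number the states
$00,01,11,10$ as $0,1,2,3$. Let $Q$ be the Gibbs sampler, which flips the
chosen bit with probability $1/2$. Let $P$ flip it with probability $5/12$
when the move is between states $3$ and $0$, and with probability $3/4$
otherwise. Then $\inn{g}{(Q-P)g}$ is a positive multiple of
\begin{equation}\label{gadget}
\sum_{i=0}^2\,(g(i+1)-g(i))^2\ -\ \frac13\,(g(3)-g(0))^2 ,
\end{equation}
which is non-negative by Cauchy--Schwarz. So $P$ efficiency-dominates $Q$,
although Peskun's condition and the update-by-update condition both fail.

A \un{local form} at site $k$ is an expression
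$$
h(g;\mu)\ =\ \sum_{x}\mu(x)\sum_y a(x,y)\,(g(y)-g(x))^2,
$$
where $\mu$ is a distribution on $S$, the state $y$ ranges over those that
agree with $x$ outside $V(k,r)$, and $a(x,y)\in[0,1]$ depends only on the
values in $V(k,r)$. We write $p_k$ and $q_k$ for the local forms with
$a=P_k/2$ and $a=Q_k/2$, so that $\sum_kp_k(g;\pi)=n\,\cE_P(g)$. We write
$D_k$ for the local form in which $a(x,y)$ is one if $y$ differs from $x$
only at $k$, and is zero otherwise, and we put $D=\sum_kD_k$.

A \un{weakening} of $\pi$ is a target obtained by replacing some of the
terms $\psi_{jk}(x_j,x_k)$ by
\begin{equation}\label{weaken}
s\,\psi_{jk}(x_j,x_k)\ +\ (1-s)\,\psi_{jk}(x_j,\eta_k),
\end{equation}
for some $s\in[0,1]$ and fixed values $\eta_k$. We say that $\pi$ is
\un{weakly dependent} if the following hold for every weakening $\mu$
(including $\pi$ itself) and every $\Lambda\subseteq V$.
\begin{itemize}
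\item[(W1)] If two configurations outside $\Lambda$ differ only on a set
$Y$, then the resulting conditional distributions on $\Lambda$ can be
coupled so that, for each $j$, they disagree at $j$ with probability at most
$b\exp(-\dist(j,Y)/b)$.
\item[(W2)] If $\Pi_\Lambda$ is conditional expectation under $\mu$ given
the values outside $\Lambda$, then
$\|g-\Pi_\Lambda g\|_\mu^2\le b\sum_{j\in\Lambda}D_j(g;\mu)$ for all $g$.
\end{itemize}

\remark These are the usual strong spatial mixing and Poincar\'e conditions.
They hold, with $b$ independent of $V$, in the following two cases.

(i) $\sum_j\max|\psi_{jk}|\le\alpha<1$ for every $k$. This bound is
inherited by weakenings, and implies Dobrushin's condition. Then (W1) is
given by~\cite{dobrushin} and (W2) by~\cite{wu}.

(ii) $\pi$ is the nearest-neighbour ferromagnetic Ising model, with bounded
external fields, at any temperature above the critical one. A weakening is
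again ferromagnetic, with smaller couplings and different fields. The
influence of a boundary is greatest when the fields are zero~\cite{DSS}, and
the Poincar\'e constant for any fields is bounded in terms of the zero-field
susceptibility~\cite{BD}. Both zero-field quantities increase with the
couplings, by Griffiths' inequality. Above the critical temperature the
first decays exponentially and the second is finite~\cite{ABF}.

\begin{lemma}\label{formlemma}
If $\pi$ is weakly dependent, $\mu$ is a weakening, and $h$ is a local form
at $k$, then
$$
h(g;\mu)\ \le\ C\,\|g\|_\mu^2
\qquad\mbox{and}\qquad
h(g;\mu)\ \le\ C\sum_{j\in V(k,r)}D_j(g;\mu).
$$
If $P$ is non-degenerate, then $D_k(g;\pi)\le C\,p_k(g;\pi)$, and hence
$\rho(P,Q)\le C$ for every irreducible local sampler $Q$.
\end{lemma}

\proof
In the sum defining $h$, each $x$ is paired with at most $C$ states $y$, and
$\mu(x)\le C\mu(y)$ for each of them. This gives the first bound. For the
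second, apply the first to $g-\Pi_{V(k,r)}g$, which has the same value of
$h$ as $g$, and use (W2). Finally, the conditional probabilities used by
$G_k$ are at least $1/C$, so
$D_k(g;\pi)\le C\,\cE_{G_k}(g)\le C\,p_k(g;\pi)$.
\qed

\section{Efficiency Dominance and Local Functions}
\label{sec-local}

A \un{cube} of side $R$ is a translate of $\{1,\ldots,R\}^d$; only its sites
in $V$ will matter. Let $\rho_R$ be the maximum of $\cE_Q(g)/\cE_P(g)$ over
non-constant functions $g$ that depend only on the values in a single cube
of side $R$. Clearly $\rho_R\le\rho$.

Call a self-adjoint matrix $M$ an \un{$R$-block matrix} if there is a cube
$B$ of side $R$ such that $M(x,y)=0$ unless $x$ and $y$ agree outside $B$,
and the resulting diagonal blocks depend only on the values within distance
$r$ of $B$. The sizes and the number of distinct blocks are then bounded
independently of $n$, so the condition $M\ge0$ can be checked locally.

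\begin{theorem}\label{localthm}
Let $\pi$ be weakly dependent, and let $P$ and $Q$ be irreducible local
samplers, with $P$ non-degenerate. There is a constant $C_0$, depending only
on $d$, $r$, $b$ and $|\cA|$, such that whenever $R\ge C_0$ and
$t\ge\rho_R+C_0/R$, the matrix $t\,(I-P)-(I-Q)$ is a sum of $R$-block
matrices that have no negative eigenvalues. In particular,
$$
\rho_R\ \le\ \rho\ \le\ \rho_R+C_0/R .
$$
\end{theorem}

To prove this, we must relate the conditional distribution in a cube $B$,
given values $\eta$ outside it, to $\pi$ itself. Let $\mu_s$ be the
weakening that applies \eqref{weaken} to all pairs with $j\in B$ and
$k\notin B$. Then $\mu_1=\pi$, while under $\mu_0$ the values in $B$ are
independent of the others and have distribution $\pi(\,\cdot\,|\,\eta)$. Let
$\delta(j)$ be the distance from $j$ to the nearest point of $\IZ^d$ on the
other side of the boundary of $B$.

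\begin{lemma}\label{translemma}
Let $\pi$ be weakly dependent. For every $B$, $\eta$ and $g$, there is a
function $\hat g$ such that:
\begin{itemize}
\item[(a)] for any choice of a local form $h_k$ at each site $k$,
$$
\sum_k\big|\,h_k(\hat g;\pi)-h_k(g;\mu_0)\,\big|\ \le\ C\sum_je^{-c\,\delta(j)}D_j(g;\mu_0);
$$
\item[(b)] $\sum_je^{\,c\,\dist(j,B)}D_j(\hat g;\pi)\ \le\ C\sum_je^{\,c\,\dist(j,B)}D_j(g;\mu_0)$.
\end{itemize}
\end{lemma}

If the sites are independent, one can take $\hat g=g$. In general one
cannot, because the density of $\mu_0$ with respect to $\pi$ can be
exponentially large in the surface area of $B$. The lemma says that the
change of target can nevertheless be paid for by the variation of $g$ near
the surface. It is proved in Section~\ref{sec-lemma}.

\partitle{Proof of Theorem~\ref{localthm}}
Since $\rho_R$ is non-decreasing in $R$, it is enough to prove the statement
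for $R\ge4r$ with $\rho_{3R}$ in place of $\rho_R$. Put
$$
H(g;\mu)\ =\ \sum_k\big[\,\rho_{3R}\,p_k(g;\mu)-q_k(g;\mu)\,\big].
$$
Then $H(g;\pi)\ge0$ whenever $g$ depends on a cube of side $3R$.

Fix a cube $B$ of side $R$, values $\eta$ outside it, and a function $g$ of
the values in $B$. Let $B^+$ be the concentric cube of side $3R$. Since
$D_j(g;\mu_0)=0$ for $j\notin B$, Lemma~\ref{translemma}(b) gives
$$
D(\hat g;\pi)\ \le\ C\,D(g;\mu_0),\qquad
\sum_{j\notin B^+}D_j(\hat g;\pi)\ \le\ C\,e^{-cR}\,D(g;\mu_0).
$$
Let $g'$ be the conditional expectation of $\hat g$ under $\pi$ given the
values in $B^+$, and let $z=\hat g-g'$. By (W2),
$\|z\|_\pi^2\le Ce^{-cR}D(g;\mu_0)$. Now $D_j(z;\pi)\le C\|z\|_\pi^2$ for
$j\in B^+$, and $D_j(z;\pi)=D_j(\hat g;\pi)$ for $j\notin B^+$. Hence
$$
D(z;\pi)\ \le\ C\,R^d\,e^{-cR}\,D(g;\mu_0)\ \le\ C\,R^{-2}\,D(g;\mu_0).
$$
By Lemma~\ref{formlemma}, $\rho_{3R}\le C$, and the non-negative forms
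$\sum_kp_k$ and $\sum_kq_k$ are both at most $CD$. Applying Cauchy--Schwarz
to each of them, we get
$|H(\hat g;\pi)-H(g';\pi)|\le(C/R)\,D(g;\mu_0)$. Since $H(g';\pi)\ge0$,
Lemma~\ref{translemma}(a) now gives
\begin{equation}\label{step1}
H(g;\mu_0)\ \ge\ -\,C\sum_{j\in B}\big(e^{-c\,\delta(j)}+1/R\big)\,D_j(g;\mu_0).
\end{equation}

Let $B^\circ$ be the set of sites $k\in B$ with $\delta(k)>r$. If
$k\notin B^\circ$, then every site of $B$ in $V(k,r)$ has
$\delta(j)\le2r$. So by Lemma~\ref{formlemma}, the terms of $H$ with
$k\notin B^\circ$ can be absorbed into the right side of \eqref{step1}. Thus
there is a constant $K$ for which the form
$$
\Theta_B\ :=\ \sum_{k\in B^\circ}\big(\rho_{3R}\,p_k-q_k\big)
\ +\ K\sum_{j\in B}\big(e^{-c\,\delta(j)}+1/R\big)\,D_j
$$
is non-negative on all functions of $B$, under $\pi(\,\cdot\,|\,\eta)$, for
every $\eta$. All the moves in $\Theta_B$ stay inside $B$. Averaging over
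$\eta$, we conclude that $\Theta_B(\,\cdot\,;\pi)$ is the quadratic form of
an $R$-block matrix with no negative eigenvalues.

Finally, sum over all cubes of side $R$. Each site lies in $B^\circ$ for
exactly $(R-2r)^d$ of them. For each $j$, the sum of
$e^{-c\delta(j)}+1/R$ over the cubes that contain $j$ is the same, and is at
most $CR^{d-1}$. So for some $\kappa\le C/R$,
$$
n\,(t\,\cE_P-\cE_Q)\ =\ (R-2r)^{-d}\sum_B\Theta_B
\ +\ \sum_k\big[\,(t-\rho_{3R})\,p_k-\kappa D_k\,\big],
$$
with all forms taken under $\pi$. By Lemma~\ref{formlemma}, each term of the
last sum is non-negative once $t-\rho_{3R}\ge C/R$. Each is also the form of
an $R$-block matrix, since $R\ge2r+1$.
\qed

The theorem gives a converse to the block condition, and a local witness
when dominance fails:

\begin{corollary}\label{localcor}
Under the assumptions of Theorem~\ref{localthm}, let $0<\varepsilon<1$ and
$R=\lceil C_0/\varepsilon\rceil$.
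\begin{itemize}
\item[(a)] If $\rho\le1-\varepsilon$, then $Q-P$ is a sum of $R$-block
matrices that have no negative eigenvalues. (Conversely, any such sum shows
that $P$ efficiency-dominates $Q$.)
\item[(b)] Some non-constant function $f$ of a cube of side $R+4r$ has
$$
v(f,P)+\Var_\pi(f)\ \ge\ (\rho-\varepsilon)\,[\,v(f,Q)+\Var_\pi(f)\,].
$$
In particular, $v(f,P)>v(f,Q)$ if $\rho>1+\varepsilon$.
\item[(c)] Given the interactions and the updates, $\rho$ can be computed to
within $2\varepsilon$ in $n\exp(C\varepsilon^{-d})$ arithmetic operations.
\end{itemize}
\end{corollary}

\proof
For (a), take $t=1$. For (b), apply Proposition~\ref{ratioprop} to a
function $g$ that attains $\rho_R$, noting that $(I-Q)g$ depends only on
sites within distance $2r$ of those on which $g$ depends.

For (c), we compute $\rho_R$ approximately. For functions of a cube $B$, the
forms $\cE_P$ and $\cE_Q$ involve only the marginal of $\pi$ on the set $B'$
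of sites within $2r$ of $B$. Replace this marginal by the one conditional on
arbitrary fixed values at all sites further than $u$ from $B'$. Write each
probability on $B'$ as a product of single-site conditional probabilities.
These are at least $1/C$, and by (W1) they change by at most $be^{-u/b}$
when the distant values are changed. So with $u=CR$, the replacement alters
$\cE_Q/\cE_P$ by at most $\varepsilon/2$. What remains is an eigenvalue
problem of size at most $\exp(CR^d)$ for each of at most $nR^d$ cubes, which
we solve to within $\varepsilon/2$ by bisection.
\qed

\remark We have not tried to make $C_0$ small, and do not claim that the
method in (c) is practical. Its point is that the exponential cost depends
on the accuracy rather than on $n$.

\partitle{Open Problem}
Does Theorem~\ref{localthm} hold for all targets with bounded finite-range
interactions, including the Ising model at low temperature?

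\section{Hardness of Deciding Efficiency Dominance}
\label{sec-hard}

We now let $\pi$ be uniform on $n$ bits. A \un{flip sampler} chooses a bit
$i$ uniformly, and flips it with probability $1/2+w_i(x)$, where
$|w_i|\le1/4$ and $w_i$ does not depend on $x_i$. It is reversible, and its
spectral gap is at least $1/(2n)$. The case $w=0$ is the Gibbs sampler, $G$.

Let $X_i$ be the operator that flips bit $i$ in the argument of a function,
and let $Z_i$ be multiplication by $(-1)^{x_i}$. For weights $w_i$ of any
size and sign, with $w_i$ not depending on $x_i$, call
$$
L_w\ :=\ \sum_iw_i\,(I-X_i)
$$
a \un{signed Laplacian}, and write $L_1$ for the case $w_i\equiv1$. For a
flip sampler, $n(G-P)=L_w$ and $n(I-G)=L_1/2$. So $P$ efficiency-dominates
$G$ if and only if $L_w\ge0$, whereas Peskun's condition is simply that
$w\ge0$. Also,
\begin{equation}\label{margin}
\inn{f}{L_wf}\ \le\ -\beta\,\inn{f}{L_1f}\ <\ 0
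\qquad\mbox{implies}\qquad\rho(P,G)\ \ge\ 1+2\beta .
\end{equation}

Recall that QMA is the quantum analogue of NP, and contains NP~\cite{KSV}.
The facts about it that we need are stated in the proof below. Flip
probabilities are given as tables of rational numbers.

\begin{theorem}\label{hardthm}
Consider the problem of deciding whether a flip sampler $P$ has
$\rho(P,G)\ge1+\varepsilon$ or efficiency-dominates $G$, given that one of
these holds.
\begin{itemize}
\item[(a)] If the bits occupy a rectangle in $\IZ^2$, each flip probability
depends only on bits within distance $5$, and $1/\varepsilon$ is an integer
given in unary, then the problem is QMA-complete.
\item[(b)] There are constants $\varepsilon>0$ and $\Delta$ for which the
problem is NP-hard when the bits are the vertices of a graph with degrees at
most $\Delta$, and each flip probability depends only on adjacent bits.
\end{itemize}
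\end{theorem}

The samplers in (a) satisfy the assumptions of Theorem~\ref{localthm}. So
the dependence on $\varepsilon$ in Corollary~\ref{localcor}(c) cannot be
made polynomial unless QMA${}={}$P. By (b), the lattice cannot be replaced
by an arbitrary graph of bounded degree unless NP${}={}$P.

Both parts follow from one reduction. It uses a first-order perturbative
gadget (cf.~\cite{KKR}), and a penalty for boundaries between ``active'' and
``inactive'' regions, as in~\cite{CPW}. In this section, $C$ and $c$ depend
only on the degree bound.

\begin{lemma}\label{redlemma}
Let $\Gamma$ be a graph with $m$ vertices and degrees at most $\Delta$, in
which every vertex set $T$ is joined to its complement by at least
$\gamma\min(|T|,m-|T|)$ edges. Let $H_0=\sum_eh_e$ act on functions of one
bit per vertex, where for each edge $e=\{j,k\}$, $h_e$ is a linear
combination of $I$, $Z_jZ_k$, $X_jZ_k$ and $Z_jX_k$ with rational
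coefficients in $[-1,1]$. Let $\gamma$ and $\varepsilon$ be rationals in
$(0,1]$. One can construct in polynomial time a flip sampler $P$ with three
bits per vertex, whose flip probabilities depend only on bits at the same or
adjacent vertices, such that:
\begin{itemize}
\item[(a)] if $H_0\ge0$, then $P$ efficiency-dominates $G$;
\item[(b)] if $H_0$ has an eigenvalue at most $-\varepsilon m$, then
$\rho(P,G)\ge1+c\,\varepsilon^2\gamma^2$.
\end{itemize}
\end{lemma}

\proof
Give each vertex a data bit, on which $H_0$ acts, and two control bits,
whose states are numbered $0,1,2,3$ as in Section~\ref{sec-prelim}. Define
two functions of the control bits by
$$
\xi\ =\ (-3,-1,1,3),\qquad\theta\ =\ \tfrac54\,(1,-1,-1,1).
$$
Let $N$ be the orthogonal projection onto $\xi$, and $\Pi$ the orthogonal
projection onto the span of $1$ and $\xi$. Let $Y$ be the signed Laplacian
whose quadratic form is \eqref{gadget}. It is non-negative, and its null
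space is this span, so $Y\ge c\,(I-\Pi)$. Let $U$ be the signed Laplacian
whose form is $\frac54(g(2)-g(1))^2$. Since $\inn{\xi}{\xi}=5$,
$\inn{1}{\theta}=\inn{\xi}{\theta}=0$, and
$\inn{\xi}{\theta\xi}=\inn{\xi}{U\xi}=5$, we have
\begin{equation}\label{compress}
\Pi\,\theta\,\Pi\ =\ \Pi\,U\,\Pi\ =\ N .
\end{equation}
A subscript will indicate the vertex on whose control bits these act.

Let $K=4\Delta/\gamma$, and for each edge $e=\{j,k\}$ put
$$
T_e\ =\ N_jN_k\,h_e\ +\ K\,\big[\,N_j(I-N_k)+N_k(I-N_j)\,\big].
$$
We claim that $H_0\ge0$ implies $\sum_eT_e\ge0$. The $N_k$ commute with each
other and with the $h_e$. On the joint eigenspace where $N_k=1$ exactly for
$k\in T$, the sum equals $\sum_{e\subseteq T}h_e$ plus $K$ times the number
of edges leaving $T$. As $\|h_e\|\le4$, the first part is at least
$-4\Delta|T|$. It is also at least $H_0-4\Delta(m-|T|)$. The claim follows
from the choice of $K$.

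The operator $T_e$ is not a signed Laplacian, but we can imitate it by one.
Write $X_jZ_k=Z_k-Z_k(I-X_j)$, and likewise for $Z_jX_k$. Then $T_e$ is a
linear combination of terms of the three types on the left below (or these
with $j$ and $k$ exchanged), where $A$ is multiplication by a function of
the two data bits. Replace each by the signed Laplacian on the right:
\begin{eqnarray*}
N_jN_k\,A & \longrightarrow & U_j\,\theta_k\,A,\\
N_jN_k\,Z_k(I-X_j) & \longrightarrow & \theta_j\theta_k\,Z_k(I-X_j),\\
N_j(I-N_k) & \longrightarrow & U_j\,(1-\theta_k).
\end{eqnarray*}
Call the result $F_e$, and let $W_e=F_e-T_e$ and $\Pi_e=\Pi_j\Pi_k$. Then
$\|W_e\|\le CK$, and $\Pi_eW_e\Pi_e=0$ by \eqref{compress}. Also, $W_e$
annihilates every function that does not depend on the six bits at $j$ and
$k$, and $\Pi_e$ fixes such functions. So if $\bar f$ is the average of $f$
over those bits,
$$
|\inn{f}{W_ef}|\ =\ |\inn{f-\bar f}{W_e(f-\bar f)}|\ \le\ 2\,\|W_e\|\ \|f-\bar f\|\ \|(I-\Pi_e)f\| .
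$$
Here $\|f-\bar f\|^2$ is at most the sum of $\inn{f}{(I-X_i)f}$ over the six
bits, and $I-\Pi_e\le(I-\Pi_j)+(I-\Pi_k)$. Using
$2uu'\le\tau u^2+u'^2/\tau$ with $\tau=\varepsilon/(12\Delta)$, and summing
over the edges, we obtain a rational $K'\le CK^2/\varepsilon$ such that
$$
\sum_eW_e\ \ge\ -\frac{\varepsilon}{12}\,L_1\ -\ K'\sum_kY_k .
$$
Now define the signed Laplacian
$$
H\ =\ \sum_eF_e\ +\ \frac{\varepsilon}{12}\,L_1\ +\ K'\sum_kY_k\ \ \ge\ \ \sum_eT_e .
$$
Its weights are at most $CK^2/\varepsilon$ in absolute value. So $\kappa H$
is the $L_w$ of a flip sampler $P$ for some rational
$\kappa\ge c\,\varepsilon\gamma^2$. This proves (a).

For (b), let $f$ be the product of $\prod_k\xi_k$ and an eigenvector of
$H_0$ with eigenvalue at most $-\varepsilon m$, scaled so that $\|f\|=1$.
Then $N_kf=\Pi_kf=f$ and $Y_kf=0$ for all $k$, so
$\inn{f}{F_ef}=\inn{f}{T_ef}=\inn{f}{h_ef}$. As $0<\inn{f}{L_1f}\le6m$,
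$$
\inn{f}{Hf}\ \le\ -\varepsilon m+\frac{\varepsilon}{12}\,\inn{f}{L_1f}
\ \le\ -\frac{\varepsilon}{12}\,\inn{f}{L_1f}.
$$
The result follows from \eqref{margin}.
\qed

\partitle{Proof of Theorem~\ref{hardthm}}
(a) For a sum of bounded self-adjoint terms, each acting on a bounded number
of bits, deciding whether the smallest eigenvalue is at least zero or at
most $-1/{\rm poly}(n)$ is in QMA~\cite{KSV}. The matrix $G-P$ is such a
sum. It is non-negative if $P$ dominates $G$. If
$\rho(P,G)\ge1+\varepsilon$, it has an eigenvalue at most
$-\varepsilon/(2n)$, since $G$ has spectral gap $1/n$. So our problem is in
QMA.

For hardness, we use the result of Piddock and Montanaro~\cite{PM} that it
is QMA-hard to decide whether the smallest eigenvalue of an XY model
$\sum_e\alpha_e(\sigma^x_j\sigma^x_k+\sigma^y_j\sigma^y_k)$ on an $m$-site
square grid is at least $a$ or at most $a-1/{\rm poly}(m)$. Here the
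$\sigma$'s are the Pauli matrices, and the $\alpha_e\in[-1,1]$ may have
either sign. Change basis at each site so that $(\sigma^x,\sigma^y)$ becomes
$(X,Z)$ on one sublattice and $(Z,X)$ on the other. The model becomes
$\sum_e\alpha_e(X_jZ_k+Z_jX_k)$. We may assume that $|a|$ is at most twice
the number of edges. Subtract $a$, shared equally among the edges, divide by
two, and apply Lemma~\ref{redlemma} with $\gamma=1/m$. Placing the three
bits of each vertex side by side in a row gives range $5$.

(b) There are a degree bound and an $\varepsilon>0$ for which it is NP-hard
to decide whether a graph on $m$ vertices has a cut of at least
$a+\varepsilon m$ edges, or no cut of more than $a$ edges~\cite{PY,ALMSS}.
Take $H_0=aI-\sum_e(I-Z_jZ_k)/2$, with $a$ again shared among the edges. Add
the edges of a bounded-degree expander on the same vertices~\cite{HLW}, with
$h_e=0$ on the new edges. Then Lemma~\ref{redlemma} applies with $\gamma$
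constant.
\qed

\section{Undecidability of Exact Dominance}
\label{sec-undec}

A sampler is usually specified once for lattices of all sizes. By a
\un{rule} we mean a number of bits per site, together with a table that
gives the flip probability of each bit at a site as a function of the other
bits within distance $2$. The entries are rationals in $[1/4,3/4]$. A rule
defines a flip sampler $P_\ell$ on each $\ell\times\ell$ square, with bits
outside the square read as zero. Let $G_\ell$ be the corresponding Gibbs
sampler. Peskun's condition can be checked for all $\ell$ at once from the
table. In contrast:

\begin{theorem}\label{undecthm}
No algorithm can decide, given a rule, whether $P_\ell$ efficiency-dominates
$G_\ell$ for every $\ell$.
\end{theorem}

We will place one negative weight at the start of a path, and let it be paid
for by a gain at the other end, however far away. The gain is carried by a
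version of the East process (see~\cite{AD}).

Consider sites $1,\ldots,m$, each with two bits. Call a site \un{healthy} if
both bits are zero, and \un{infected} otherwise. For $i<m$, give each bit at
site $i$ weight $1$ if site $i+1$ is infected, and weight $0$ if not. Add
one more bit, the \un{flag}, with weight $-1/12$ if site $1$ is healthy and
$1/4$ if it is infected.

\begin{lemma}\label{eastlemma}
If the bits at site $m$ have weight $1$, then this signed Laplacian is
non-negative. If they have weight $0$, then it has a negative eigenvalue.
\end{lemma}

\proof
Let $L$ be the part that does not involve the flag, so $L\ge0$. On functions
that are even in the flag, the whole operator is $L$. On odd functions it is
$L+W$, where $W$ is $-1/6$ if site $1$ is healthy and $1/2$ if not.

Suppose that site $m$ has weight $1$. Let $a(x)$ be the number of
consecutive healthy sites starting from site $1$, and let
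$\varphi=(3/2)^a$. If $a\ge1$, exactly two flips of weight $1$ reduce $a$,
each by one, namely those at site $a$. At most one flip of weight $1$
increases $a$. It is at site $a+1$, and it increases $a$ by only one, since
either $a+1=m$ or site $a+2$ is infected. Hence
$L\varphi/\varphi\ge2/3-1/2=1/6$ when $a\ge1$, and
$L\varphi/\varphi\ge-1/2$ when $a=0$. That is, $L\varphi/\varphi\ge-W$.
Summing the inequality
$$
(f(x)-f(y))^2\ \ge\ (\varphi(x)-\varphi(y))\,\big(f(x)^2/\varphi(x)-f(y)^2/\varphi(y)\big)
$$
over flips gives $\inn{f}{Lf}\ge\inn{f}{(L\varphi/\varphi)f}$. So $L+W\ge0$.

If site $m$ has weight $0$, then no flip of positive weight enters or leaves
the state in which all sites are healthy. The indicator of this state is
then an eigenvector of $L+W$, with eigenvalue $-1/6$.
\qed

The path will be laid out by labels that force it to traverse a computation,
an idea that goes back to Kari~\cite{kari}.

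\partitle{Proof of Theorem~\ref{undecthm}}
Take a Turing machine, started on a blank tape at position $0$, whose
configuration stays fixed once it halts. For $j\ge0$ and $|i|\le j$, give
the point $(i,j)$ a label that records the symbol at position $i$ after $j$
steps, the state if the head is there, the parity of $j$, and marks showing
whether $i=-j$ (left end) or $i=j$ (right end). Give the other points the
empty label. We call this the \un{correct diagram}, and call the label of
$(0,0)$ the \un{seed}. For $j\ge0$, the label of $(i,j+1)$ is a function $F$
of the three labels below it, and $F$ can be written down from the machine.
Extend $F$ arbitrarily to all triples.

Traverse the triangle from the seed, going right along even rows and left
along odd rows, and passing diagonally upwards and outwards from the end of
one row to the start of the next. The direction to the next point is
determined by the parity and the marks. So is the direction to the previous
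point, except at the seed, which has none. Thus each non-empty label has an
out-arrow, and each one other than the seed has an in-arrow.

In our rule, each site has enough bits to encode a label, with the all-zero
pattern and any unused patterns denoting the empty label. It also has two
infection bits and a flag. For an arbitrary labelling of the square, call a
site \un{good} if its label is non-empty and:
\begin{itemize}
\item[(i)] the three sites just above it have the labels prescribed by $F$;
\item[(ii)] if it is marked as a left end, the two sites to its left are
empty, and similarly for a right end;
\item[(iii)] the site to which its out-arrow points has an in-arrow pointing
back to it.
\end{itemize}
Other sites are \un{bad}. These conditions involve only distances up to $2$.

Give all label bits weight $0$. Give the infection bits at a site weight $1$
if the site is bad, or if it is good, does not carry the halting state, and
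points to an infected site. Otherwise give them weight $0$. Give the flag at
a seed weight $-1/12$ or $1/4$ according as that site is healthy or
infected, and give other flags weight $0$. Dividing all weights by $4$ gives
a rule. Since label bits have weight $0$, the matrix $L_w$ is block
diagonal, with one block for each setting of those bits.

Fix such a setting. From each seed, follow the out-arrows until reaching a
site that is bad or carries the halting state. By (iii), every later site on
this path has a unique predecessor and is not a seed. So the path does not
meet itself, and must end, and paths from different seeds are disjoint. If
the path has passed through the whole of row $j$ of its triangle, and this
row is correct, then (i) and (ii) force row $j+1$ to be correct. So by
induction, all labels on the path are those of the correct diagram.

Suppose that the machine does not halt. Then every path ends at a bad site.
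By Lemma~\ref{eastlemma}, the terms of $L_w$ that belong to each path have a
non-negative sum. All remaining terms have non-negative weights. Hence
$L_w\ge0$, and $P_\ell$ dominates $G_\ell$ for every $\ell$.

Suppose instead that it halts after $j$ steps. In a large square, use rows
$0$ to $j+1$ of the correct diagram, and empty labels elsewhere. There is one
path, all its sites are good, and its last site carries the halting state.
The second part of Lemma~\ref{eastlemma} gives a function of the infection
bits on the path and the flag at the seed on which the terms of the path are
negative. All other terms of this block annihilate it. So $L_w$ has a
negative eigenvalue, and $P_\ell$ does not dominate $G_\ell$.

An algorithm for our question would therefore solve the halting problem.
\qed

\remark A failure of dominance can always be confirmed, by trying each
$\ell$ in turn. So Theorem~\ref{undecthm} implies that no sound,
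mechanically checkable system of proofs establishes all the true cases of
dominance. On the other hand, Theorem~\ref{localthm} applies to these
samplers, with $\cA$ the set of bit patterns at a site. The obstacle
therefore lies entirely at the threshold: $\sup_\ell\rho(P_\ell,G_\ell)$ can
be computed to any accuracy, since for each $R$ only finitely many different
cubes occur, but one cannot decide whether it is at most one.

\section{Proof of Lemma~\ref{translemma}}
\label{sec-lemma}

It remains to construct $\hat g$. We move from $\mu_0$ to $\mu_1=\pi$, while
changing $g$ so as to cancel the effect of the change of target on all local
forms, apart from errors near the boundary of $B$.

For each interacting pair $e=(i,i')$ with $i\in B$ and $i'\notin B$, let
$\Psi_e(x)=\psi_{ii'}(x_i,x_{i'})-\psi_{ii'}(x_i,\eta_{i'})$. Then
\begin{equation}\label{mudot}
\frac{d}{ds}\,\mu_s(x)\ =\ \mu_s(x)\sum_e\big(\Psi_e(x)-{\bf E}_{\mu_s}\Psi_e\big).
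\end{equation}
For $u\ge0$, let $\Pi_{e,u}$ be conditional expectation under $\mu_s$ given
the values outside $V(i,u)$, and let $\Pi_{e,-1}=I$. Put
$$
w_{e,u}\ =\ (\Pi_{e,u-1}-\Pi_{e,u})\,\Psi_e .
$$
Only finitely many of these are non-zero, and their sum over $u$ is
$\Psi_e-{\bf E}_{\mu_s}\Psi_e$. The function $w_{e,u}$ depends only on the
values in $V(i,u+r)$, as does the conditional distribution used by
$\Pi_{e,u}$. Since $w_{e,u}=(I-\Pi_{e,u})\Pi_{e,u-1}\Psi_e$, it is bounded by
the oscillation of $\Pi_{e,u-1}\Psi_e$. So (W1) gives
\begin{equation}\label{wbound}
\max|w_{e,u}|\ \le\ C\,e^{-u/b}.
\end{equation}

Write $\Pi$ for $\Pi_{e,u}$, and $w$ for multiplication by $w_{e,u}$. Since
$\Pi w_{e,u}=0$, we have $\Pi w\Pi=0$. Define
$$
M_{e,u}\ :=\ -\tfrac12\,(I+\Pi)\,w\,(I-\Pi)\ =\ -\tfrac12\,w\ +\ \tfrac12\,(w\Pi-\Pi w).
$$
The two expressions give the two properties that we need. With norms and
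inner products taken under $\mu_s$, for every $f$,
\begin{equation}\label{Mprops}
\|M_{e,u}f\|\ \le\ \max|w_{e,u}|\ \|f-\Pi f\|,
\qquad
2\,\inn{f}{M_{e,u}f}+\inn{f}{wf}\ =\ 0 .
\end{equation}
Let $g_s$ solve the linear differential equation
$$
\frac{d}{ds}\,g_s\ =\ \sum_{e,u}M_{e,u}\,g_s,\qquad g_0=g,
$$
and set $\hat g=g_1$.

Let $h$ be a local form at site $k$, and write $\nabla f$ for $f(y)-f(x)$.
By \eqref{mudot}, the derivative of $h(g_s;\mu_s)$ is $\sum_{e,u}J_{e,u}$,
where
$$
J_{e,u}\ =\ \sum_x\mu_s(x)\sum_ya(x,y)\,
\Big[\,w_{e,u}(x)\,(\nabla g_s)^2+2\,\nabla g_s\ \nabla(M_{e,u}g_s)\,\Big].
$$

Suppose first that $|i-k|>u+2r$, so that $V(i,u+r)$ and $V(k,r)$ are
disjoint. Group the terms of $J_{e,u}$ by the values $\zeta$ and $\zeta'$
that $x$ and $y$ take on $V(k,r)$. Let $f(x)$ be $\nabla g_s$ if $x$ takes
the values $\zeta$ there, and zero otherwise. The operator $M_{e,u}$
commutes with substituting fixed values on $V(k,r)$, and with multiplying by
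functions of those values. So the group contributes
$a(\zeta,\zeta')\,[\inn{f}{wf}+2\inn{f}{M_{e,u}f}]$, which is zero by
\eqref{Mprops}. Thus $J_{e,u}=0$.

Now suppose that $|i-k|\le u+2r$. By Cauchy--Schwarz,
$$
|J_{e,u}|\ \le\ \max|w_{e,u}|\ h(g_s;\mu_s)\ +\ 2\,h(g_s;\mu_s)^{1/2}\,h(M_{e,u}g_s;\mu_s)^{1/2}.
$$
By Lemma~\ref{formlemma}, \eqref{Mprops} and (W2),
$$
h(M_{e,u}g_s;\mu_s)\ \le\ C\,\max|w_{e,u}|^2\sum_{j\in V(i,u)}D_j(g_s;\mu_s).
$$
Using Lemma~\ref{formlemma} again for $h(g_s;\mu_s)$, and then
\eqref{wbound}, we get
$$
|J_{e,u}|\ \le\ C\,e^{-u/b}\sum_{j\in V(i,u+3r)}D_j(g_s;\mu_s).
$$
A site $j$ appears in this bound only if $\delta(j)\le u+4r$ and
$|j-k|\le2u+5r$, and hence only if $u\ge(\delta(j)+|j-k|)/3-3r$. For each
$u$, at most $C(u+1)^d$ pairs $e$ have $|i-k|\le u+2r$. Summing over $e$ and
$u$, and putting $c=1/(8b)$, we obtain
\begin{equation}\label{key}
\Big|\,\frac{d}{ds}\,h(g_s;\mu_s)\,\Big|\ \le\ C\sum_je^{-2c\,(\delta(j)+|j-k|)}\,D_j(g_s;\mu_s).
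\end{equation}

Let $\omega$ be any positive function on $V$ with
$\omega(k)\le e^{c|j-k|}\omega(j)$ for all $j$ and $k$. Then
$\sum_k\omega(k)e^{-2c|j-k|}\le C\omega(j)$. So, applying \eqref{key} to each
$D_k$, the quantity $y(s)=\sum_k\omega(k)D_k(g_s;\mu_s)$ satisfies
$y'(s)\le Cy(s)$. Therefore
\begin{equation}\label{gronwall}
\sum_k\omega(k)\,D_k(g_s;\mu_s)\ \le\ C\sum_k\omega(k)\,D_k(g;\mu_0)
\qquad\mbox{for } 0\le s\le1 .
\end{equation}
Taking $\omega(k)=e^{c\,\dist(k,B)}$ and $s=1$ gives part (b). For part (a),
sum \eqref{key} over $k$, integrate over $s$, and apply \eqref{gronwall}
with $\omega(k)=e^{-c\,\delta(k)}$. This choice is allowed because
$|\delta(j)-\delta(k)|\le|j-k|$.
\qed

\end{document}
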